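# A Linear-Query Algorithm for Minimum Cut in Weighted Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global minimum cut problem in an unknown undirected graph with arbitrary non-negative real weights, accessed only through CUT queries. An $O(n)$-query algorithm is known for simple graphs [Apers et al., 2022]. For weighted graphs the best known bound is $O(n\,\mathrm{polylog}\,n)$ [Mukhopadhyay and Nanongkai, 2020], and Chakrabarty and Liao [2023] asked whether $O(n)$ queries suffice. We show that they do: a Monte Carlo algorithm finds an exact minimum cut with $O(n)$ queries, which is optimal. The algorithm samples edges according to their weights at constant amortized cost. From $O(n)$ samples it builds a spanning tree that crosses a minimum cut at most twice with constant probability, and it then finds the two crossing edges by hashing.

**Keywords:** Query Algorithms, Weighted Minimum Cut, Randomized Algorithms.

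## 1. Introduction

Suppose an undirected graph $G=(V,E,w)$ on $n\ge2$ known vertices is hidden behind an oracle, and its weights are arbitrary non-negative reals. A CUT query names a set $S\subseteq V$ and receives $w(\partial S)$, the total weight of the edges leaving $S$. How many queries does it take to find a non-empty $S\subsetneq V$ for which this value is smallest?

The question was introduced by Rubinstein et al. (2018). Cut functions are the basic examples of symmetric submodular functions, so they are natural candidates for a superlinear lower bound on symmetric submodular minimization. Apers et al. (2022) ruled out simple graphs by giving a randomized $O(n)$-query algorithm for them.

Weights are a serious obstacle, since one heavy edge can hide many lighter ones and many light edges can blur a heavy one. Chakrabarty and Liao (2023) found a spanning forest of a weighted graph with $O(n\log\log n(\log\log\log n)^2)$ queries, and Liao and Chakrabarty (2024) improved this to $O(n)$. These algorithms decide whether the minimum cut is zero. For finding the minimum cut, the best bound we are aware of is the $O(n\,\mathrm{polylog}\,n)$ of Mukhopadhyay and Nanongkai (2020). Chakrabarty and Liao (2023) close by asking for a linear bound. We settle this question.

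**Theorem 1** *There is a Monte Carlo algorithm that, on any undirected $n$-vertex graph with non-negative real weights, makes $O(n)$* CUT *queries and with probability at least $2/3$ outputs a minimum cut and its value. Every algorithm with this success guarantee makes at least $(n-1)/3$ queries in the worst case.*

The bound does not depend on the range or precision of the weights. In particular, cut functions of undirected graphs cannot give an $\omega(n)$ bounded-error lower bound for symmetric submodular minimization. The algorithm is the main contribution; the lower bound is a short argument given in Appendix C.

### 1.1. Technical Overview

Let $\lambda$ be the minimum cut value. We follow the outline of Karger (2000), which has two steps.

1. Find a spanning tree that crosses a minimum cut at most twice.
2. Find the crossing edges.

The usual implementation of the first step samples $\Theta(n\log n)$ edges, each at logarithmic or greater cost. The second step is known to take $O(n\log n)$ queries (Gawrychowski et al., 2021; Lee, 2026). We must therefore save in three places.

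**The cost of a sample.** After subsampling vertices, sampling edges amounts to locating many large coordinates of a noisy vector. The method of Indyk et al. (2011) locates one coordinate in $O(\log\log n)$ stages. We let a single measurement serve one search from every stage, each at a different numerical scale. A search reads its answer only after the more advanced searches in that measurement have ended and can be subtracted. This needs large integer coefficients, whereas our queries have only $0/1$ coefficients. Lines in a finite plane let us simulate the former by the latter at constant amortized cost.

**The number of samples.** We never build a sparsifier. In each phase, the current components sample outgoing edges at a rate that gives each of them somewhat more than $k$. We merge the groups of components on which the sample contains $k$ disjoint spanning trees, and keep one of these trees at random. A degree count shows that a constant fraction of the components disappears. An edge can enter the tree only in the phase that joins its endpoints. We show that its probability of entering, summed over all phases, is at most $2.5\,w(e)/\lambda$.

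**The two crossing edges.** If two tree edges determine a minimum cut, their fundamental cuts overlap in a constant fraction of their weight. We label each tree edge by the first sampled edge in its fundamental cut. The two edges receive the same label with constant probability. Tree edges with a common label lie on a path, where a linear-time matrix search of Chan (2021) applies.

### 1.2. Related Works

The closest results are those of Mukhopadhyay and Nanongkai (2020), Apers et al. (2022) and Liao and Chakrabarty (2024), described above. Deterministic algorithms with $\tilde O(n^{3/2})$ queries were recently given by Kenneth-Mordoch (2026) for simple graphs and by Lee (2026) for weighted graphs. Linear lower bounds are known for deterministic algorithms (Graur et al., 2020) and for zero-error algorithms (Auza and Lee, 2021). The linear-time algorithm of Gholami et al. (2026) is given the whole edge list, so it addresses a different resource.

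We borrow several ideas.

- Subsampling separately for each weight scale goes back to Indyk and Woodruff (2005). Kenneth-Mordoch and Krauthgamer (2025) use it with cut queries.
- Subtracting decoded signals from a superposition is the successive cancellation of information theory (Cover and Thomas, 2006). Lemmas 4 and 5 are in the spirit of coin weighing (Lindström, 1965).
- Our merging step combines the degree count of Matula (1993) with random outgoing edges, as in Ghaffari et al. (2020).
- The overlap of fundamental cuts is exploited by Mukhopadhyay and Nanongkai (2020), and our labels are a form of min-wise hashing (Broder, 1997).
- Appendix B uses the device of Liao and Chakrabarty (2024) of enlarging a vertex sample while discarding the vertices already served.

### 1.3. Notations and Observations

For disjoint $A,B\subseteq V$, the weight between them is $w(A,B)=\frac12(\mathsf{CUT}(A)+\mathsf{CUT}(B)-\mathsf{CUT}(A\cup B))$, so it costs three queries.

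Our subroutines work on non-negative vectors and matrices. A SUM query to a vector returns the sum over a set of coordinates. A RECT query to a matrix $X$ returns $X(I,J)=\sum_{i\in I,j\in J}X_{ij}$. The *mass* of a set of entries is their sum. By repeated bisection, a coordinate of a $d$-dimensional vector can be drawn proportionally to its value with $O(\log 2d)$ SUM queries. We pad matrices with zeros when convenient.

We write $\mathrm{Poi}(X)$ for an array of independent Poisson variables with means $X_a$, and $\mathbf 1_a$ for the indicator array of the entry $a$. We use two standard facts. The second follows from Le Cam (1960).

**Proposition 2** *(i) If $Z\sim\mathrm{Poi}(X)$ and $f$ is bounded, then $\mathbf E[Z_af(Z)]=X_a\,\mathbf E f(Z+\mathbf 1_a)$.*

*(ii) Suppose each of $h$ independent experiments yields item $a$ with probability $\mu_a/h$, and otherwise yields nothing. The array of counts is within total variation distance $(\sum_a\mu_a)^2/h$ of $\mathrm{Poi}(\mu)$.*

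A vertex set of a loopless multigraph is *$k$-packed* if the subgraph it induces has $k$ edge-disjoint spanning trees. Singletons are $k$-packed. The maximal $k$-packed sets are called *$k$-clusters*.

**Proposition 3** *Let $k\ge2$. The $k$-clusters of an $N$-vertex multigraph partition its vertices, and at most $kN$ edges join different clusters. Two vertices that share a $k$-cluster after one edge is added shared a $(k-1)$-cluster before.*

**Proof** See Appendix A. ■

Logarithms are binary unless a base is shown. A *large* prime is one exceeding a suitable absolute constant. We count only queries, and we make no attempt to optimize constants.

## 2. Subroutines

Our first tool evaluates integer linear forms in batches.

**Lemma 4** *Let $q$ be a prime and $C$ a constant. Any $k$ linear forms with pairwise disjoint supports and integer coefficients of absolute value at most $q^C$ can be evaluated exactly with $O(k+q^2)$* SUM *queries.*

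**Proof** Separate the signs, write the coefficients in base $q$, and split the forms into batches. It then suffices to evaluate $q^2$ forms with coefficients in $\{0,\dots,q-1\}$ using $2q^2$ queries.

Index the forms by the non-vertical lines of $\mathbb F_q^2$. If coordinate $j$ has coefficient $c_j$ in the form of line $\ell$, choose a set $P_j$ of $c_j$ points of $\ell$. For each point $p$, query $y_p=\sum_{j:p\in P_j}x_j$. For every line $\ell$,
$$\sum_{p\in\ell}y_p=\sum_j|P_j\cap\ell|\,x_j .$$
Here $x_j$ has coefficient $c_j$ if $j$ belongs to the form of $\ell$. Otherwise it has coefficient $0$ or $1$, since distinct lines share at most one point. One more query per line removes these other terms. ■

The next tool locates entries that dominate their rows by a wide margin.

**Lemma 5** *Let $q$ be a large prime, $\tau>0$, and $M$ a non-negative matrix with $k$ rows and at most $q^{200}$ columns. Call a row* isolated *if its largest entry is at least $\tau/2$ and its other entries have mass at most $\tau/q^3$. There is an algorithm* Locate *that makes $O(k+q^2\log q)$* RECT *queries and guesses the position of the largest entry of each row. If $b$ rows are not isolated, at most $b\log q$ guesses are wrong.*

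**Proof** Query the row sums $c_v$. Split the rows into packs of $s=\lfloor\log_3q\rfloor$ rows, the last possibly smaller. Guess arbitrarily in any pack that has some $c_v<\tau/2$.

In each other pack, choose integers $\alpha_v\in[q]$ one at a time so that the subset sums of the numbers $\alpha_vc_v$ are at least $\tau/4$ apart. This is possible. The earlier choices give fewer than $q$ differences of subset sums. Each difference forbids an open interval of length $\tau/2\le c_v$ for $\alpha_vc_v$, and hence at most one value of $\alpha_v$.

For each bit of the column index, let $J$ be the set of columns having that bit. Evaluate $\sum_v\alpha_vM(v,J)$ for all packs by Lemma 4, using $O(k/s+q^2)$ queries. Suppose all rows of a pack are isolated. Then its answer is within $sq\cdot\tau/q^3<\tau/8$ of the sum of $\alpha_vc_v$ over those rows whose largest entry lies in $J$. So the nearest subset sum reveals this bit for the whole pack. There are $O(\log q)$ bits. ■

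We now turn to coordinates that stand out from the noise by only a constant factor. Define
$$\varphi(x)=\min\{x^2,\sqrt x\}.$$

**Lemma 6** *Let $q$ be a large prime, $k\ge q^4$, and $x$ a non-negative vector of dimension at most $q^{200}$. There is an algorithm* FindHeavy *that makes $O(k)$* SUM *queries and outputs $O(k)$ coordinates. If $\sum_j\varphi(x_j)\le k$, then each $j$ with $1\le x_j\le3$ is output with probability at least $1/2$.*

**Proof** Let $B_0$ be a large integer constant and $B_{t+1}=B_t^2$. Let $L$ be the least index with $B_L\ge q^{200}$. For large $q$ we have $B_L\le q^{400}$ and $3^L\le q$. The number of *buckets* is the least multiple of $q^3$ that is at least $kB_0^{80}$.

Independently and uniformly, each coordinate $j$ receives a bucket, a sign $\sigma_j$, and digits $d_{t,1}(j),\dots,d_{t,80}(j)\in[B_t]$ for each *stage* $t=0,\dots,L$. Put $d_{t,0}(j)=1$. A *$t$-cell* is a class of coordinates that agree on their bucket and on all digits of stages before $t$. Its *leader* is the coordinate of largest value, with ties broken by index. A $t$-cell $C$ has the forms
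$$y_{t,i}(C)=\sum_{j\in C}\sigma_j\,d_{t,i}(j)\,x_j\qquad(0\le i\le80).$$
The *residual* of a form is its value minus the term of the leader.

*The search in one bucket.* The bucket itself is a $0$-cell. In stage $t$ it obtains approximate *readings* $\hat y_0,\dots,\hat y_{80}$ of the forms of its current cell. It *passes* if $|\hat y_0|\ge1/B_t$, and otherwise it stops. If it passes, it rounds the ratios $\hat y_i/\hat y_0$ to integers and moves to the subcell with these digits, stopping if there is none. After stage $L$ it outputs the remaining coordinate if there is exactly one, and otherwise it stops.

A bucket is later *settled* by recording a value for every form it used. If it output $j$, we query $x_j$ and record the term of $j$ in each form. If it stopped, we evaluate its forms exactly.

*Sharing measurements.* Split the buckets evenly into $q^3$ lanes, and number the buckets of each lane $1,2,\dots$. Bucket $b$ is scheduled for stage $t$ at time $b-3^{L-t}$, and is settled at time $b$. At each time, for each lane and each $i$, we measure
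$$\sum_tB_t^{16}\,y_{t,i}(C_t).\tag{1}$$
Here $C_t$ is the current cell of the bucket of that lane scheduled for stage $t$. Absent and stopped buckets contribute nothing.

Bucket $b$ reads its stage $t$ just before its stage $t+1$, or just before settlement if $t=L$. To do so, it subtracts from (1) the recorded contributions of all stages $u>t$ and divides by $B_t^{16}$. These records are available. Indeed, the bucket that contributed stage $u>t$ is settled at time
$$b-3^{L-t}+3^{L-u}<b-3^{L-t-1}.$$

*Analysis.* Assume $\sum_j\varphi(x_j)\le k$. Call a bucket *$t$-clean* if the following hold.

- (a) In each of its $t$-cells, the sum of $\varphi(x_j)$ over the non-leaders is less than $1$, and all residuals have absolute value at most $B_t^{-17}$.
- (b) For every $u<t$, all forms of all its $u$-cells have absolute value at most $B_t^4$.
- (c) If $t=L$, no two of its coordinates agree on all digits.

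These conditions concern all cells, so they do not depend on the course of the search.

**Proposition 7** *A given bucket fails to be $t$-clean with probability at most $9/B_t$. This remains true after conditioning on the bucket of one coordinate of value at most $3$.*

**Proof** Let $\Phi$ be the sum of $\varphi(x_j)$ over the bucket. Let $\Pi$ be the sum of $\varphi(x_j)\varphi(x_{j'})$ over ordered pairs $j\ne j'$ that share a $t$-cell of the bucket. Two coordinates of a bucket share a $t$-cell with probability $(B_0/B_t)^{80}$. Since $\varphi(3)<2$, with or without the conditioning we have
$$\mathbf E\Phi\le3,\qquad \mathbf E\Pi\le(B_0^{-160}+4B_0^{-80})(B_0/B_t)^{80}\le5B_t^{-80}.$$
So except with probability $8/B_t$, we have $\Phi\le B_t$ and $\Pi\le B_t^{-79}$. Fix buckets and digits with these properties, leaving the signs random.

Let $s(C)$ be the sum of $\varphi(x_j)$ over the non-leaders of a $t$-cell $C$. Then $\sum_Cs(C)^2\le\Pi<1$. Hence non-leaders have value below $1$, and $s(C)$ is the sum of their squares. Each residual of $C$ therefore has fourth moment at most $3B_t^4s(C)^2$. By Markov's inequality, (a) fails with probability at most $81\cdot3B_t^{4-79+68}=243B_t^{-7}$.

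The sum of $x_j^2$ over the bucket is at most $\Phi+\Phi^4\le2B_t^4$. The second moments of the forms in (b) thus add up to at most $81\cdot2B_t^4\sum_{u<t}B_u^2\le324B_t^5$. So (b) fails with probability at most $324B_t^{-3}$.

Finally, the unconditional probability that (c) fails is at most $q^{400}B_L^{-80}\le B_L^{-78}$. ■

We define *sound* pairs $(b,t)$ by downward recursion on $t$. The pair $(b,t)$ is sound if:

- bucket $b$ is $t$-clean, as are the buckets scheduled for earlier stages in the same measurement;
- the pairs $(b',u)$ with $u>t$ scheduled in that measurement are sound;
- $(b,t+1)$ is sound, in case $t<L$.

Let $p_t$ be the largest probability that a pair of stage $t$ is not sound. Then $p_t\le9(t+1)/B_t+2\sum_{u>t}p_u$. For large $B_0$, downward induction gives
$$p_t\le B_t^{-1/2}.\tag{2}$$

**Proposition 8** *Suppose $(b,t)$ is sound, and $b$ reaches stage $t$ in a cell with leader $j$.*

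1. *Each reading is within $3B_t^{-4}$ of the term of $j$.*
2. *If $b$ passes stage $t$, it eventually outputs $j$.*
3. *The values recorded for this stage have error at most $B_t^{-17}$.*

**Proof** We use downward induction on $t$. A reading has three sources of error. Its own residual contributes at most $B_t^{-17}$. Earlier stages contribute at most $B_t^{4-16}\sum_{u<t}B_u^{16}\le2B_t^{-4}$, by (b). Later stages contribute at most $B_t^{-16}\sum_{u>t}B_u^{-1}$, by item 3 for those stages. This proves item 1.

If $b$ passes, then $x_j\ge1/(2B_t)$ and
$$|\hat y_i-d_{t,i}(j)\hat y_0|\le3(B_t+1)B_t^{-4}<|\hat y_0|/2.$$
So $b$ decodes the digits of $j$. If $t=L$, it outputs $j$ by (c). Otherwise $j$ leads the next cell. By item 1 for $(b,t+1)$ the bucket passes again, and item 2 follows by induction.

For item 3, either the bucket stops at some point and its records are exact, or it outputs $j$ and the errors are the residuals. ■

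Let $1\le x_j\le3$, and condition on the bucket $b$ of $j$. If $(b,0)$ is sound, then $j$ is its leader by (a). The bucket then passes stage $0$ and outputs $j$. By (2), this has probability at least $3/4$.

It remains to count queries. There are $O(k/q^3)+3^L=O(k/q^3)$ time steps. Different lanes have disjoint supports, and all coefficients are integers of size $q^{O(1)}$. By Lemma 4, a time step costs $O(q^3+(L+1)q^2)=O(q^3)$ queries, plus $O(1)$ for each form evaluated exactly at settlement.

A bucket that stops in stage $t$ has $81(t+1)$ such forms. For $t\ge1$, stopping in stage $t$ requires $(b,t-1)$ to be unsound, by item 2. By (2), the expected number of these forms is $O(1)$ per bucket. The expected total cost is therefore $O(k)$. We abort at four times this bound, which loses at most $1/4$ in probability. ■

We next build a sampler. It imitates a Poisson sample but may lose a small fraction of the points, and the losses may be correlated. Property (S2) limits the effect of these correlations.

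**Definition 9** *A $\gamma$-sampler for a non-negative matrix $X$ performs a random set-up. It then produces non-negative integer arrays $Y^1,Y^2,\dots$, which are independent and identically distributed given the set-up. Writing $Y^{\le t}=Y^1+\dots+Y^t$, we require the following, where expectations include the set-up.*

*(S1) $\mathbf EY^s\ge(1-\gamma)X$, and there is a coupling with independent arrays $Z^s\sim\mathrm{Poi}(X)$ such that $Y^s\le Z^s$.*

*(S2) For every entry $a$, every $t\ge1$, and every non-decreasing $f$ with values in $[0,1]$,*
$$\mathbf E\big[Y_a^{\le t}f(Y^{\le t})\big]\le tX_a\big(\mathbf Ef(Y^{\le t+1}+\mathbf 1_a)+\gamma\big).$$

**Lemma 10** *There is a constant $C$ for which the following holds. Let $X$ be a non-negative $N\times N$ matrix of mass $m\le N$, and let $0<\gamma\le1/4$.*

*(a) Let $R_0\ge(C/\gamma)^{100}$, and obtain $X^+$ from $X$ by zeroing the entries below $R_0/N$. There is a $\gamma$-sampler for $X^+$ that makes $O\big(\log(1/\gamma)(m+NR_0^{-1/100})\big)$ expected* RECT *queries to $X$ per array, including the set-up.*

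*(b) There is a $\gamma$-sampler for $X$ that makes $N\gamma^{-O(1)}$ expected queries per array.*

**Proof** We first derive (b) from (a), taking $R_0=(C/\gamma)^{100}$. Give every entry $\mathrm{Poi}(R_0/N)$ tokens, and query the entries that have a token. For entries with $X_a<R_0/N$, keep each token with probability $X_aN/R_0$. This is an exact Poisson sample of $X-X^+$, at expected cost at most $NR_0$. Add an independent such sample to each array from (a). Property (S1) is immediate. Property (S2) follows from Proposition 2(i) for the small entries, and by conditioning on the added samples for the others.

We now prove (a). The *levels* are the values $R=R_0,2R_0,4R_0,\dots$ up to $N^2$, and we treat them independently. For level $R$, put $\theta=R/N$, choose a prime $q\in[\frac12R^{1/100},R^{1/100}]$, and put $g=q^{21}\le N$. The entries of level $R$ are those in $[\theta,2\theta)$. Note that $q\ge C/(2\gamma)$.

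*Set-up.* A row or column is a *hub* if its mass exceeds $g$. To find the hub rows, split the rows into $\lceil N/g\rceil$ intervals of length at most $g$, and repeatedly bisect the intervals of mass above $g$. This takes $O((N/g)\log g)=O(N/q)$ queries. Hub columns are found in the same way.

Partition the matrix into $O(N/g)$ submatrices, called *sources*:

- each hub row;
- each hub column, restricted to the non-hub rows and transposed into a row;
- $\lceil N/g\rceil$ groups of non-hub rows, restricted to the non-hub columns, where each non-hub row chooses its group independently and uniformly.

Query the mass of every source. Consider a source with row set $I$ and mass $m_I$. With $j$ ranging over its columns, define
$$x_j=X(I,j)/\theta,\qquad h=\lceil(m_I+g)/q^6\rceil\ge q^{15},\qquad \chi=\sum_j\sum_{i\ne i'\in I}X_{ij}X_{i'j}.$$
The source is *good* if $|I|\le qg$ and $\chi\le qg^3/N$. A level-$R$ entry $a=(i,j)$ is *exposed* if $X(I,j)-X_a\le\theta/q^3$. A column of the source has at most one exposed entry, and if it has one then $1\le x_j\le3$.

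We claim that each level-$R$ entry $(i,j)$ is exposed and lies in a good source with probability $1-O(1/q)$. This is certain for hub sources. Otherwise, every other row joins the group of $i$ with probability at most $g/N$, and all rows and columns involved have mass at most $g$. Hence
$$\mathbf E|I|\le g+1,\qquad \mathbf E[X(I,j)-X_{ij}]\le\frac{g^2}N,\qquad \mathbf E\chi\le\frac{g^2}{N^2}\,gN+\frac{2g}N\,g^2=\frac{3g^3}N .$$
The claim follows from Markov's inequality and $R\ge q^{100}$.

*Producing an array.* For every level and every source with $|I|\le qg$, run Algorithm 1 independently $h$ times. The array is the sum of all outputs.

> **Algorithm 1** Trial
>
> 1. Give each column of the source $\mathrm{Poi}(2\theta/h)$ tokens, each with a uniform mark in $[0,2\theta]$. Let $J$ be the set of columns with a token, and query $M=\sum_{j\in J}x_j$. Output nothing if $|J|>qR$, $M>q^7$ or $M=0$.
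> 2. Draw $q^4$ independent columns from $J$ proportionally to $x_j$, by bisection. Let $\hat\kappa$ be $M$ times the average of $\varphi(x_j)/x_j$ over the draws.
> 3. Run FindHeavy on $(x_j)_{j\in J}$ with $k=2\hat\kappa+q^4$, independently $\lceil\log(4/\gamma)\rceil$ times. Query the columns returned, and keep those with $x_j\ge1$.
> 4. Run Locate with $\tau=\theta$ on the transpose of the kept columns, and query each guessed entry.
> 5. For each guessed entry $a$ that has level $R$ and is exposed, output one copy of $a$ for every token on its column with mark at most $X_a$. If this would give more than $q^7$ copies in total, output nothing.

Let $\kappa=\sum_{j\in J}\varphi(x_j)$. Given $J$, the estimate $\hat\kappa$ has mean $\kappa$. Since $\varphi(x)\le x$, its variance is at most $M\kappa/q^4\le q^3\kappa$. The event $k<\kappa$ requires both $\kappa>q^4$ and $\hat\kappa<\kappa/2$. By Chebyshev's inequality it has probability at most $4/q$.

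*Proof of (S1).* Fix the set-up. The *ideal output* of a trial contains, for every exposed entry $a$, one copy for each token on its column with mark at most $X_a$. It contains the actual output. Exposed entries lie in distinct columns, so the ideal output has law $\mathrm{Poi}(\mu)$, where $\mu_a=X_a/h$ on the exposed entries. Also $\sum_a\mu_a\le q^6$.

Add the ideal outputs of all trials, and add independent Poisson variables for the entries not covered by them. For every set-up, the result has law $\mathrm{Poi}(X^+)$. This gives the coupling.

Now let $a$ be an exposed entry of a good source. By Proposition 2(i), the expected number of copies of $a$ lost in a trial is $\mu_a$ times the probability that $a$ is not output when its column receives one extra token with mark at most $X_a$. We bound this probability.

- By Markov's inequality, each of the size limits in steps 1 and 5 is exceeded with probability $O(1/q)$.
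- We have $k<\kappa$ with probability $O(1/q)$. Otherwise step 3 misses the column of $a$ with probability at most $\gamma/4$.
- A column with $x_j\ge1$ that is not isolated in the sense of Lemma 5 contributes at least $\theta^2/q^3$ to $\chi$. The expected number of such columns in $J$ is at most $2\theta\chi q^3/\theta^2\le2q^{67}/R\le1/q$. If there are none, all guesses in step 4 are right.

The loss probability is therefore at most $\gamma/4+O(1/q)$. Together with the claim about the set-up, this proves (S1) when $C$ is large.

*Proof of (S2).* Fix the set-up. Entries that are not exposed are never output, so let $a$ be exposed. Consider one of the $th$ trials of its source in the first $t$ arrays. Let $U$ be its output, $Z$ its ideal output, and $Y^-=Y^{\le t}-U$. Since $Y^-$ is independent of $Z$, Proposition 2(i) gives
$$\mathbf E[U_af(Y^{\le t})]\le\mathbf E[Z_af(Y^-+Z)]=\mu_a\mathbf Ef(Y^-+Z+\mathbf 1_a)\le\mu_a\mathbf Ef(Y^{\le t}+Z'+\mathbf 1_a),\tag{3}$$
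where $Z'\sim\mathrm{Poi}(\mu)$ is independent of $Y^{\le t}$.

Suppose the source is good. We show that $Y^{t+1}$ can stand in for $Z'$. Each trial outputs at most $q^7$ copies in total, and in expectation at least $\mu_{a'}/2$ copies of each exposed entry $a'$. Pad its output to $q^7$ slots and pick one slot uniformly. This yields $a'$ with probability at least $\mu_{a'}/(2q^7)\ge\mu_{a'}/h$. By discarding at random, we make this probability exactly $\mu_{a'}/h$.

Do this for the $h$ trials of the source in $Y^{t+1}$. By Proposition 2(ii), we obtain a subarray of $Y^{t+1}$ whose law is within $q^{12}/h\le q^{-3}$ of $\mathrm{Poi}(\mu)$. So (3) is at most $\mu_a(\mathbf Ef(Y^{\le t+1}+\mathbf 1_a)+q^{-3})$.

If the source is not good, which has probability $O(1/q)$, we bound (3) by $\mu_a$. Summing over the $th$ trials and averaging over the set-up proves (S2).

*Queries.* A trial costs $O(\log(1/\gamma)(\mathbf E\kappa+q^5))$ queries in expectation. A level has $O(N/q^6)$ trials, so the terms $q^5$ add up to $O(N/q)$. Over the trials of one source, the terms $\mathbf E\kappa$ add up to at most $2\theta\sum_j\varphi(x_j)$.

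The function $u\mapsto\varphi(\sqrt u)$ is subadditive and at most $u$. Expanding $x_j^2$ therefore gives
$$\theta\sum_j\varphi(x_j)\le\theta\sum_{a\text{ in the source}}\varphi(X_a/\theta)+\chi/\theta .$$
Over the sources of a level, the terms $\chi/\theta$ have expected total at most $g^2/\theta\le N/q$. For a fixed entry $a$, the sum of $\theta\varphi(X_a/\theta)=\min\{X_a^2/\theta,\sqrt{X_a\theta}\}$ over all levels is $O(X_a)$, by two geometric series. Finally, the sum of $N/q$ over all levels is $O(NR_0^{-1/100})$. ■

The sampler needs a bound on the total mass. Our last subroutine handles rows of arbitrarily large mass, with a weaker guarantee.

**Lemma 11** *Let $W$ be a non-negative $N\times N$ matrix in which at least $N/200$ rows have mass at least $\Delta>0$. With $O(N)$ expected* RECT *queries, one can select at most one entry per row so that each entry $a$ is selected with probability at most $W_a/\Delta$, and $\Omega(N)$ entries are selected in expectation.*

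**Proof** See Appendix B. ■

## 3. Main Algorithm

The algorithm merges sets of vertices in phases. We first explain how the subroutines apply to these sets.

Let $\mathcal P$ be a family of $N$ disjoint non-empty vertex sets, called *parts*. The *degree* of a part is the weight between it and the other parts of $\mathcal P$. A part is *small* if it has at most $100n/N$ vertices. At most $N/100$ parts are not small, and we cut those into at most $N$ *pieces* in total, each with at most $100n/N$ vertices.

The matrix $W^{\mathcal P}$ has a row for each small part, and a column for each small part and each piece. Its entry $(A,B)$ is $w(A,B)$ if $A\ne B$, and $0$ if $A=B$. We pad it to size $2N\times2N$. Its row sums are the degrees of the small parts, and each edge contributes to at most two entries. To *resolve* a positive entry $(A,B)$ is to draw an edge between $A$ and $B$ proportionally to its weight.

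**Proposition 12** *After $O(N)$* CUT *queries, all degrees are known and a* RECT *query to $W^{\mathcal P}$ costs $O(1)$* CUT *queries. Resolving an entry costs $O(\log(2n/N))$* CUT *queries.*

**Proof** Query the degree and the cut value of every part. For a RECT query, let $A$ be the union of its rows and $B$ the union of its columns. Then $D=A\cap B$ is a union of small parts, and the answer is
$$w(A\setminus D,B)+w(D,B\setminus D)+\sum_{P\in\mathcal P,\,P\subseteq D}\mathsf{CUT}(P)-\mathsf{CUT}(D).$$
To resolve an entry, bisect first its row set and then its column set. ■

A *forest on $\mathcal P$* is a set of edges between parts that is acyclic when the parts are contracted. We have two ways of finding one. The first applies when many degrees are large.

**Lemma 13** *Suppose at least $N/100$ small parts have degree at least $\Delta>0$. There is an algorithm* SafeMerge *that makes $O(N\log(2n/N))$ expected queries and returns a forest $F$ on $\mathcal P$ with $\mathbf E|F|=\Omega(N)$ and $\Pr[e\in F]\le2w(e)/\Delta$ for every edge $e$.*

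**Proof** Apply Lemma 11 to $W^{\mathcal P}$, resolve the selected entries, and take a maximal forest on $\mathcal P$ among the resulting edges. This forest touches every part whose row has a selected entry. So its size is at least half the number of selected entries. An entry $a$ to which $e$ contributes produces $e$ with probability at most $(W^{\mathcal P}_a/\Delta)(w(e)/W^{\mathcal P}_a)$. ■

The second applies when most degrees are close to the minimum. It charges an edge essentially only in the event that its endpoints become connected.

**Lemma 14** *Let $K\ge1000$ be an integer and $\Lambda>0$. Suppose at least $0.98N$ parts are small and have degree in $[\Lambda,K\Lambda)$. There is an algorithm* PackAndMerge *that makes $K^{O(1)}N\log(2n/N)$ expected queries and returns a forest $F$ on $\mathcal P$ with $\mathbf E|F|\ge N/20$. For every edge $e$ between different parts,*
$$\Pr[e\in F]\le2.42\,\frac{w(e)}\Lambda\Big(\Pr[F\text{ connects the two parts of }e]+\frac3K\Big).\tag{4}$$

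**Proof** Call the parts in the hypothesis *ordinary*. Let $X$ be $W^{\mathcal P}/\Lambda$ restricted to their rows. Its mass is at most $KN$. Pad it to dimension $KN$, and take the sampler of Lemma 10(b) with $\gamma=1/(100K)$. Choose, independently and uniformly,
$$k\in\{100K+1,\dots,101K\},\qquad t\in\{120K+1,\dots,121K\}.$$
View $Y^{\le t}$ as a multigraph on the parts, and fix $k$ edge-disjoint spanning trees in each of its $k$-clusters. In each cluster choose one of these trees uniformly, and resolve its entries. The resulting edges form $F$. The query bound follows from Lemma 10 and Proposition 12.

*Size of $F$.* Fix $k$ and $t$. For an ordinary part $v$, let $Y_v$ be its row sum in $Y^{\le t}$. Let $Z_v\ge Y_v$ be the corresponding Poisson variable from (S1), whose mean lies in $[t,Kt]$. Then
$$\mathbf E(t-Y_v)_+\le\mathbf E(t-Z_v)_++\mathbf E[Z_v-Y_v]\le\sqrt t+\gamma Kt\le0.02\,t.$$
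Let $s$ be the number of ordinary parts that are singleton clusters. The sampled edges in their rows all join different clusters. By Proposition 3,
$$ts\le kN+\sum_v(t-Y_v)_+ .$$
Thus $\mathbf Es\le(101/120+0.02)N\le0.87N$. In expectation, at least $0.11N$ parts lie in clusters of size two or more, and $|F|$ is at least half their number.

*Proof of (4).* Let $f_k$ indicate that the two parts of $e$ share a $k$-cluster. This is a non-decreasing function of the sample. Put $p(k,t)=\mathbf Ef_k(Y^{\le t})$, and let $a$ be an entry of $X$ to which $e$ contributes.

A copy of $a$ is used only if $f_k(Y^{\le t})=1$, and then with probability at most $1/k$. By (S2) and Proposition 3, the expected number of copies used, given $k$ and $t$, is at most
$$\frac1k\mathbf E[Y_a^{\le t}f_k(Y^{\le t})]\le\frac tkX_a\big(\mathbf Ef_k(Y^{\le t+1}+\mathbf 1_a)+\gamma\big)\le1.21X_a\big(p(k-1,t+1)+\gamma\big).$$
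The laws of $(k-1,t+1)$ and $(k,t)$ are within total variation distance $2/K$. Hence $\mathbf Ep(k-1,t+1)\le\mathbf Ep(k,t)+2/K$. Moreover, $\mathbf Ep(k,t)$ is exactly the probability that $F$ connects the two parts.

A used copy of $a$ resolves to $e$ with probability $w(e)/(\Lambda X_a)$. Summing over the at most two entries $a$ gives (4). ■

From now on, put $K_i=1000i^2$, so that $\sum_i1/K_i<0.002$.

> **Algorithm 2** SampleTree
>
> 1. $T\leftarrow\emptyset$.
> 2. For $i=1,2,\dots$, as long as $(V,T)$ is disconnected:
>    - Let $\mathcal P$ be the family of its components, $N=|\mathcal P|$, and $\Lambda_i$ the minimum degree of a part.
>    - If $\Lambda_i=0$, return a part of degree zero.
>    - If at least $N/100$ small parts have degree at least $K_i\Lambda_i$, add to $T$ the forest from SafeMerge with $\Delta=K_i\Lambda_i$.
>    - Otherwise, add to $T$ the forest from PackAndMerge with $K=K_i$ and $\Lambda=\Lambda_i$.
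> 3. Return $T$ and $\Lambda=\min_i\Lambda_i$.

Fix a minimum cut $S^*$, of value $\lambda$.

**Lemma 15** *Algorithm 2 makes $O(n)$ expected queries. If $\lambda=0$, it returns a cut of value zero almost surely. If $\lambda>0$, it returns a spanning tree $T$ with $\Pr[e\in T]\le2.5\,w(e)/\lambda$ for every edge $e$, and with probability at least $0.15$,*
$$|T\cap\partial S^*|\le2\quad\text{and}\quad\lambda\le\Lambda\le25\lambda.\tag{5}$$

**Proof** Let $N_i$ be the number of parts in phase $i$, or $0$ if there is no such phase. By Lemmas 13 and 14, $\mathbf EN_i\le(1-c)^{i-1}n$ for an absolute constant $c>0$. Since $N\log(2n/N)=O(\sqrt{nN})$, the expected number of queries is at most
$$\sum_iK_i^{O(1)}\sqrt{n\,\mathbf EN_i}=O(n).\tag{6}$$
The bound on $\mathbf EN_i$ also shows that the algorithm ends almost surely. It adds only edges of positive weight. So if $\lambda=0$, it must end by finding a part of degree zero.

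Let $\lambda>0$. Given the past, every phase satisfies (4) with $K=K_i$ and $\Lambda=\Lambda_i$. This includes the SafeMerge phases, whose bound is stronger. The endpoints of an edge $e$ become connected in exactly one phase, and $e$ cannot be added after that phase. Summing (4) over the phases gives, for every $\beta>0$,
$$\Pr[e\text{ is added in a phase with }\Lambda_i\ge\beta]\le2.42\,\frac{w(e)}\beta\Big(1+\sum_i\frac3{K_i}\Big)\le2.5\,\frac{w(e)}\beta .$$
Every $\Lambda_i$ is the value of a cut, so $\Lambda_i\ge\lambda$. Taking $\beta=\lambda$ gives the bound on $\Pr[e\in T]$, and hence $\mathbf E|T\cap\partial S^*|\le2.5$. A spanning tree crosses $S^*$ at least once, so $\Pr[|T\cap\partial S^*|\ge3]\le3/4$.

If $\Lambda>25\lambda$, then some edge of $\partial S^*$ was added in a phase with $\Lambda_i\ge25\lambda$. Taking $\beta=25\lambda$ bounds the probability of this by $1/10$. ■

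We now look for the edges of $T\cap\partial S^*$. We would like to sample the edges of $G$ at rate $w(e)/\Lambda$, but the total weight may be far above $\Lambda n$. The next lemma removes the excess.

**Lemma 16** *Given $\Lambda>0$, with $O(n)$ expected queries one can find a forest $F_0$ in $G$ such that $\Pr[e\in F_0]\le w(e)/(100\Lambda)$ for every edge $e$, and the expected total weight between different components of $(V,F_0)$ is $O(\Lambda n)$.*

**Proof** Maintain a family $\mathcal P$ of active parts, initially the singletons. Degrees are taken within $\mathcal P$. In phase $i$, if at least half of the active parts have degree below $K_i\Lambda$, retire those parts. Otherwise run SafeMerge with $\Delta=K_i\Lambda$, add its forest to $F_0$, and merge parts accordingly. Stop when no part is active.

The expected number $\mathbf EN_i$ of active parts decays geometrically, so the cost is $O(n)$ as in (6). An edge $e$ enters $F_0$ with probability at most $\sum_i2w(e)/(K_i\Lambda)$. An edge between two final parts is counted in the degree of whichever retires first. So the expected weight of these edges is at most $\sum_iK_i\Lambda\,\mathbf EN_i=O(\Lambda n)$. ■

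For $e\in T$, let $C_e$ be its fundamental cut, that is, the set of edges of $G$ whose path in $T$ contains $e$.

**Lemma 17** *Given $T$ and $\Lambda>0$, with $O(n)$ expected queries one can find disjoint subsets of $T$, each contained in a path of $T$, with the following property. If (5) holds and $T\cap\partial S^*=\{e,e'\}$ with $e\ne e'$, then $e$ and $e'$ lie in a common subset with probability at least $1/4000$.*

**Proof** Compute $F_0$ by Lemma 16, and color its components red or blue independently and uniformly. Let $X$ have a row for each red vertex, a column for each blue vertex, and entries $w(u,v)/\Lambda$. Its expected mass is $O(n)$. Query this mass and pad $X$ accordingly. Draw one array by Lemma 10(b) with $\gamma=1/10$, and let $F_1$ be its set of edges.

List the edges of $F_0$, followed by those of $F_1$. Label each tree edge by the first listed edge in its fundamental cut, if there is one. The subsets are the classes of equal labels. Each class lies on the tree path of its label.

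We have $C_e\triangle C_{e'}=\partial S^*$. So the set $I=C_e\cap C_{e'}$ satisfies
$$w(I)=\tfrac12\big(w(C_e)+w(C_{e'})-\lambda\big)\ge\lambda/2 .$$
With probability at least $0.99$, the forest $F_0$ avoids $\partial S^*$. Fix such an $F_0$. If it meets $I$, then $e$ and $e'$ get the same label.

Otherwise $F_0$ avoids the cut $C_e$, so every edge of $I$ joins two different components. Each such edge is bichromatic with probability $1/2$. Hence, with probability at least $1/3$, at least a quarter of $w(I)$ is bichromatic. Fix such a coloring. In $X$, the set $I$ has mass at least $s=1/200$, and the disjoint set $\partial S^*$ has mass at most $1$.

Let $Z$ be the Poisson array from (S1). Flag its points in $I$ independently, with the probability that makes the expected number of flagged points equal to $s$. With probability at least $\exp(-1)(1-\exp(-s))\ge s/3$, the array $Z$ avoids $\partial S^*$ and has a flagged point. The expected number of flagged points lost by the sampler is at most $s/10$.

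So with probability at least $s/5$, the set $F_1$ avoids $\partial S^*$ and meets $I$, and then the two labels agree. The overall probability is at least $0.99\cdot\frac13\cdot\frac1{1000}\ge\frac1{4000}$. ■

The last tool is a matrix search. In a *staircase* matrix, the defined entries of each row form a prefix, and the prefix lengths are monotone. The matrix is *Monge* if $M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}$ whenever $i<i'$, $j<j'$ and all four entries are defined.

**Lemma 18** *(Chan, 2021). A randomized algorithm finds all row minima of an $r\times r$ Monge staircase matrix in $O(r)$ expected time, given unit-cost access to its entries.*

Let $e_1,\dots,e_r$ be tree edges listed in order along a path of $T$. Deleting them leaves components $V_0,\dots,V_r$, in the same order. For $a<b$, the cut that crosses $T$ exactly in $e_a$ and $e_b$ has value
$$M_{ab}=\mathsf{CUT}(V_a\cup\dots\cup V_{b-1}).$$
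For $a<a'<b<b'$, submodularity gives $M_{ab'}+M_{a'b}\le M_{ab}+M_{a'b'}$. So reversing the columns of $M$ gives a Monge staircase matrix. By Lemma 18, its smallest entry can be found with $O(r)$ expected queries.

We can now state the full algorithm.

> **Algorithm 3** MinimumCut
>
> 1. Run SampleTree. If it finds a cut of value zero, return that cut. Otherwise obtain $T$ and $\Lambda$.
> 2. Query the $n-1$ fundamental cuts of $T$.
> 3. Compute the subsets of Lemma 17. For each subset, use Lemma 18 to find the lightest cut that crosses $T$ in exactly two edges, both from that subset.
> 4. Return the lightest cut found in steps 2 and 3, with its value.

**Proof of Theorem 1** The subsets in step 3 have total size at most $n-1$. By Lemmas 15, 17 and 18, Algorithm 3 therefore makes $O(n)$ expected queries.

If $\lambda=0$, step 1 finds a minimum cut. Otherwise (5) holds with probability at least $0.15$. In that case, if $T$ crosses $S^*$ once, step 2 finds $S^*$. If $T$ crosses $S^*$ twice, step 3 finds a cut of value $\lambda$ with probability at least $1/4000$.

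Every run returns a cut with its true value. So the best of a constant number of independent runs is a minimum cut with probability at least $5/6$. We stop if the number of queries reaches six times the bound on its expectation. This gives $O(n)$ queries in the worst case, with success probability at least $2/3$.

The value of the minimum cut determines whether $G$ is connected, so the lower bound follows from Theorem 19 in Appendix C. ■

## 4. Concluding Thoughts

We have shown that the bounded-error CUT query complexity of weighted minimum cut is $\Theta(n)$. Up to a constant factor, finding an exact minimum cut in a weighted graph is no harder than deciding whether the graph is connected.

Our algorithm does not certify that its answer is optimal. Is there a zero-error algorithm with $O(n)$ expected queries? This would imply certificates of linear size, whereas the bound of Lee (2026) is $O(n\log^2n)$. Repetition reduces our error probability to $\delta$ with $O(n\log(1/\delta))$ queries, and we do not know whether error $1/n$ is possible with $O(n)$ queries. Finally, our constants are very large, mostly because of Lemmas 6 and 10, and a simpler sampler would be welcome.

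## Appendix A. Proof of Proposition 3

Let $U$ and $U'$ be intersecting $k$-packed sets. Combine the $i$th tree of $U$ with those edges of the $i$th tree of $U'$ that do not lie inside $U$. This gives $k$ edge-disjoint connected spanning subgraphs of $U\cup U'$. Hence the clusters form a partition.

Contract the clusters and delete loops. The resulting multigraph has no $k$-packed set of size two or more, since its trees would combine with those inside the clusters and contradict maximality. Suppose it has more than $kN$ edges. Take a minimal set $U$ of its vertices with $|U|\ge2$ that induces at least $k(|U|-1)$ edges.

By minimality, any partition of $U$ into $s\ge2$ classes has at most $k(|U|-s)$ edges inside classes. So it has at least $k(s-1)$ edges between classes. By the theorem of Tutte (1961) and Nash-Williams (1961), this condition on all partitions implies that $U$ is $k$-packed, a contradiction.

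For the last statement, deleting one edge destroys at most one of $k$ edge-disjoint trees. ■

## Appendix B. Proof of Lemma 11

If $N$ is below a suitable constant, read the whole matrix. In each row of mass at least $\Delta$, select one entry proportionally to its value.

Now let $N$ be large, put $\ell=\lceil\log N\rceil$, and query all row masses. A row is *moderate* if its mass lies in $[\Delta,2^{\ell^{10}}\Delta)$, and *extreme* if its mass is at least $2^{\ell^{10}}\Delta$. We will serve each moderate row with constant probability, and all but $o(N)$ of the extreme rows in expectation. This proves the lemma.

**Moderate rows.** For each $0\le b<\ell^{10}$, consider the $N_b$ rows with mass in $[2^b\Delta,2^{b+1}\Delta)$. Let $X$ be $W/(2^{b+2}\Delta)$ restricted to these rows, so that each has mass in $[\frac14,\frac12)$.

With probability $1/2$, put $X'=X$. Otherwise, obtain $X'$ by keeping each column independently with probability $N^{-0.2}$ and multiplying by $N^{0.2}$. If the mass of $X'$ exceeds $N$, pad it to the dimension given by rounding its mass up. Draw one array by Lemma 10(a), with $\gamma=1/4$ and $R_0=N^{0.1}$. In each row that has a sampled entry, select one.

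Since $\mathbf EX'=X$, an entry $a$ is selected with probability at most $X_a\le W_a/\Delta$. The expected cost is $O(N_b+N^{0.999})$, which sums to $O(N)$ over all $b$.

Fix a row of $X$. Its entries below $1/(8N)$ have mass at most $1/8$. So one of the following holds.

- Its entries of value at least $N^{-0.9}$ have mass at least $1/16$.
- Its entries in $[1/(8N),N^{-0.9})$ have mass at least $1/16$. After subsampling and scaling, the survivors lie in $[N^{-0.9},N^{-0.7}]$. By Chebyshev's inequality, their mass lies in $[1/32,1]$ with probability $1-o(1)$.

In either case, with probability at least $1/2-o(1)$, the row of $X'$ has a set of entries that are all above the sampler's cutoff and have mass $s\in[1/32,1]$. By (S1), one of them is sampled with probability at least $1-\exp(-s)-s/4\ge s/3$.

**Extreme rows.** Here we select only entries that we have queried and found to be at least $\Delta$. For these, the bound $W_a/\Delta$ holds trivially.

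Choose $\tau=\Delta N^{5t}$ with $t$ uniform in $[\ell^8]$, and put $\tau'=\tau/N^5$. Every extreme row has mass at least $\tau$. Fix a prime $q\in[N^{0.1},2N^{0.1}]$.

Give the columns independent exponential variables $\xi_j$ of mean $1$. Define nested column sets by $J_0=\emptyset$, $J_D=[N]$, and
$$J_d=\{j:\xi_j\le N^{-2}(1+\ell^{-2})^{d-1}\}\qquad(1\le d<D),$$
where $D=O(\ell^3)$ is chosen so that the last threshold is at least $N$.

For any fixed non-empty column set $S$, the first $J_d$ that meets $S$ does so in exactly one column with probability $1-O(\ell^{-2})$. To see this, note that the minimum of $\xi_j$ over $S$ lies outside $(N^{-2},N]$ with probability $O(1/N)$. By memorylessness, the second smallest value is within a factor $1+\ell^{-2}$ of the minimum with probability at most $\ell^{-2}$.

For an extreme row $v$, let $d(v)$ be the least $d$ with $W(v,J_d)\ge\tau$. Call $v$ *irregular* if some $W(v,J_d)$ lies in $[\tau',\tau)$. These intervals are disjoint for different $t$, so $v$ is irregular with probability at most $D/\ell^8=O(\ell^{-5})$.

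*Finding all $d(v)$.* For $d=1,\dots,D$, consider the vector of values $W(v,J_d)$ over the extreme rows whose $d(v)$ is not yet known. Call a coordinate *visible* if it is at least $\tau'$. Split the vector into $O(N/q)$ intervals of length at most $q$, and number the positions in each from $1$.

Query the mass of an interval, and discard the interval if this mass is below $\tau$. Otherwise *process* it as follows. Compute the mean position $\sum_iix_i/\sum_ix_i$, where the $x_i$ are its coordinates. Query the coordinate nearest to this mean, and recurse on the two sides of that coordinate. This procedure finds all coordinates of value at least $\tau$.

In a processed interval, either the queried coordinate is visible, or both sides contain a visible coordinate. If not, all but a $q/N^5$ fraction of the mass lies strictly on one side. The mean is then more than $1/2$ away from the queried position, a contradiction. By induction, an interval with $r\ge1$ visible coordinates leads to at most $2r-1$ processed intervals, and one with no visible coordinate is discarded.

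The recursion has depth at most $q$, and intervals at the same depth are disjoint. By Lemma 4, step $d$ costs $O(N/q+q^3)$ queries, plus $O(1)$ per visible coordinate. A regular row is visible in only one step, and an irregular row in at most $D$ steps. The expected total cost is therefore
$$O\big(D(N/q+q^3)+N+ND\ell^{-5}\big)=O(N).$$

*Finding the entries.* For each $d$, run Locate with threshold $\tau$ on the rows with $d(v)=d$ and the columns $J_d$. Query the guessed entries, and select those that are at least $\Delta$. The total cost is $O(N+Dq^2\log q)=O(N)$.

For an extreme row $v$, let $S_v=\{j:W_{vj}\ge\tau'\}$. This set is non-empty and independent of the $\xi_j$. If $v$ is regular, then $J_{d(v)}$ is the first of the nested sets to meet $S_v$. If it meets $S_v$ in exactly one column, the other entries of the row in $J_{d(v)}$ have mass at most $N\tau'\le\tau/q^3$, so the row is isolated.

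Thus $O(N/\ell^2)$ rows fail to be isolated, in expectation. By Lemma 5, in expectation all but $O(N/\ell)$ extreme rows obtain an entry of value at least $\tau/2\ge\Delta$. ■

## Appendix C. A matching lower bound

Null-space arguments give linear lower bounds for deterministic algorithms (Graur et al., 2020; Chakrabarty and Liao, 2023). With widely separated weights, the same idea applies to bounded-error algorithms.

**Theorem 19** *Suppose a randomized algorithm makes at most $k$* CUT *queries and decides, with probability at least $2/3$, whether the positive-weight edges of a weighted $n$-vertex graph form a connected graph. Then $k\ge(n-1)/3$.*

**Proof** Consider stars with edge weights $x_1,\dots,x_{n-1}$. A CUT query is then a SUM query to $x$. Let the $x_i$ be independent, with $x_i$ uniform in $[M^i,2M^i]$. Obtain $x^{(z)}$ from $x$ by setting coordinate $z$ to zero. The star $x$ is connected, and $x^{(z)}$ is not. We keep $n$ and $k$ fixed and let $M\to\infty$.

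Fix the random choices of the algorithm. Its sequence of queries is one of finitely many $0/1$ matrices $Q$. The event that it asks $Q$ and answers "connected" depends on the input only through the vector of answers to $Q$.

Call $z$ *free for $Q$* if column $z$ of $Q$ lies in the span of the later columns. At most $\mathrm{rank}(Q)\le k$ indices are not free. If $z$ is free, choose $y$ with $Qy=0$, $y_z=1$, and $y_i=0$ for $i<z$. Then $x$ and $x-x_zy$ give the same answers to $Q$.

The law of $x-x_zy$ is within total variation distance $o(1)$ of the law of $x^{(z)}$. Indeed, given $x_z$, each coordinate $i>z$ is uniform on an interval of length $M^i$ and is shifted by only $O(M^z)$. Summing over the finitely many $Q$ gives
$$\Pr[\text{“connected” on }x^{(z)}]\ge\Pr[\text{“connected” on }x,\text{ and }z\text{ is free for the queries asked}]-o(1).$$
The error term is uniform over the random choices of the algorithm. Averaging over these choices and over $z$ yields $\frac13\ge\frac23-\frac k{n-1}-o(1)$. ■
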